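# OOB: When the out-of-bag error is as accurate as a test set of the same size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breiman claimed, on empirical grounds, that the out-of-bag (OOB) error of a bagged predictor is as accurate as a test set of the same size as the training set. We determine for which losses this is true, with no structural assumption on the base learner or the data distribution. For Lipschitz losses, the OOB estimation error equals an average of $n$ independent test errors plus a remainder of mean square $O(v\log(1/v)/n)$, where $v$ is the variance of the ensemble's prediction. This order is sharp. The claim therefore holds with constant one for every convergent ensemble, however slowly it converges, even when each bag contains a constant fraction of the data. For real predictions and finitely many labels, we show that the claim holds if and only if the loss is locally absolutely continuous with a locally square-integrable derivative. We also obtain exponential tails by writing the OOB error as a permutation average of a martingale, and we treat bootstrap bags and finite ensembles.

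## I. Introduction

Bagging [1] and random forests [2] come with a built-in estimate of their own risk. Each training point is predicted by the ensemble members that did not see it, and the resulting losses are averaged. This out-of-bag (OOB) error requires no refitting and no held-out data. From the experiments in [3], Breiman concluded that it is "as accurate as using a test set of the same size as the training set" [2, Sec. 3.1].

The difficulty in proving this is that the $n$ OOB losses are dependent: every point is a test point once and a training point $n-1$ times. The base learners of interest, such as greedy trees, are also unstable and hard to analyze. Simulations show that the OOB error can be biased [4], and corrected standard errors have been proposed and assessed empirically [5]. Existing theory includes consistency of the OOB residual variance for consistent forests [6] and one-sided risk bounds computed from OOB samples [7]. These results do not compare the OOB error with a test set.

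The closest work concerns stability. Mean-square bounds for leave-one-out estimates of stable rules go back to [8], and [9] gives a recent general treatment. Bayle *et al.* [10] proved that cross-validation is asymptotically linear when the mean-square loss stability is $o(1/n)$; see also [11]. Soloff, Barber and Willett [12] proved that bagging any bounded learner on bags of size $s$ has mean-square stability $O(s/(n(n-s)))$, which is optimal in the worst case. Together, these results give Breiman's claim for Lipschitz losses when $s/n\to0$. For the bootstrap, or for $s$ proportional to $n$, they give stability $O(1/n)$, which falls just short of what [10] requires. They do not cover non-Lipschitz losses. Standard exponential bounds [13], [14] need stronger stability than bagging provides.

We use the fact that a bagged predictor is an average over the symmetric group. This averaging damps the Hoeffding component of degree $d$ geometrically in $d$, as is well known [15]–[17]. We observe that an ensemble of variance $v$ must therefore have effective degree $O(\log(1/v))$. Convergence alone then implies stability $o(1/n)$. An integration by parts carries this conclusion beyond Lipschitz losses, to a class that we show cannot be enlarged.

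**Contributions**:

1. We prove a finite-sample comparison between the OOB error and a test set of size $n$, with a remainder of optimal order for Lipschitz losses (Theorem 1, Proposition 1). The ordinary test-set confidence interval is then asymptotically exact for convergent ensembles (Corollary 1).
2. We characterize the losses for which Breiman's claim holds as those in the Sobolev class $H^1_{\rm loc}$ (Theorem 2).
3. We prove Hoeffding-type inequalities for every bounded base learner, and identify Lipschitz continuity as the threshold for them up to logarithmic factors (Theorem 3).
4. We extend the guarantees to bootstrap bags and find how many trees they require (Propositions 2 and 3).

## II. Preliminaries

### A. Bagging & the Out-of-Bag Error

Let $S=(Z_1,\dots,Z_n)$ be i.i.d. from $P$, with $Z_i=(X_i,Y_i)$. Let $Z=(X,Y)$ be an independent copy, and let $\mathbb E_Z$ integrate over $Z$ alone. All maps are assumed measurable. For a tuple $A$, we write $A^{-i}$ for $A$ without its $i$-th entry.

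A *base learner* maps a bag of $s$ points and a random seed to a predictor, which we call a tree. Predictions lie in a separable Hilbert space with norm $\|\cdot\|$, and $\|\cdot\|_r$ denotes the $L^r$ norm of a random element. Let $h(z_1,\dots,z_s;x)$ be the prediction at $x$, averaged over the seed and the order of the bag. Throughout,
$$1\le s\le n-2,\qquad p:=s/(n-1)<1 .$$

**Definition 1** (Bagged predictor). For a tuple $A$ of $j\ge s$ points,
$$f_A(x):=\frac1{j!}\sum_{\pi\in\mathbb S_j}h(A_{\pi(1)},\dots,A_{\pi(s)};x).$$
We write $f:=f_S$ and $f_{-i}:=f_{S^{-i}}$.

Thus $f$ is the ensemble with infinitely many trees, and $f_{-i}$ averages the trees whose bags omit $i$. Every bag omits the same number of points, so
$$f_A=\frac1j\sum_{i=1}^jf_{A^{-i}}\qquad(j>s).\tag{1}$$

For a loss $\varphi(u,z)$, the risk of a predictor $g$ and the OOB error are
$$L(g):=\mathbb E_Z\,\varphi(g(X),Z),\qquad \hat L:=\frac1n\sum_{i=1}^n\varphi(f_{-i}(X_i),Z_i).$$

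**Definition 2** (Accuracy). Set
$$\sigma_{\rm oob}^2:=n\,\mathbb E\big(\hat L-L(f)\big)^2,\qquad \sigma_{\rm test}^2:=\mathbb E\,\mathrm{Var}\big(\varphi(f(X),Z)\mid S\big).$$

An independent test set of size $n$ estimates $L(f)$ with mean squared error exactly $\sigma_{\rm test}^2/n$. Breiman's claim is that $\sigma_{\rm oob}\approx\sigma_{\rm test}$.

### B. Hoeffding Decomposition

Every square-integrable function $u$ of $S$ has an orthogonal decomposition $u=\sum_{J\subseteq[n]}u_J$. Here $u_J$ depends only on $Z_J=(Z_j)_{j\in J}$ and integrates to zero in each of these variables [15], [18]. The *degree* of $u_J$ is $|J|$. If $\mathbb E_j$ integrates out $Z_j$, then
$$\|u-\mathbb E_ju\|_2^2=\sum_{J\ni j}\|u_J\|_2^2 .\tag{2}$$
This quantity is also half the mean squared change in $u$ when $Z_j$ is resampled. We write $(k)_d=k(k-1)\cdots(k-d+1)$.

## III. Test-Set Equivalence of the Out-of-Bag Error

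Let $m(x):=\mathbb E\,h(Z_1,\dots,Z_s;x)$. The variances of the base learner and of the ensemble are
$$\tau^2:=\mathbb E\|h(Z_1,\dots,Z_s;X)-m(X)\|^2,\qquad v:=\mathbb E\|f_{-1}(X)-m(X)\|^2 .$$
We assume that $h(Z_1,\dots,Z_s;X)$ and $\varphi(m(X),Z)$ are square-integrable. Either of the following conditions on the loss will suffice.

**Assumption 1.** Predictions lie in a closed convex set on which $\varphi(\cdot,z)$ is $\Lambda$-Lipschitz for every $z$.

**Assumption 2.** Predictions lie in a compact interval $I\subset\mathbb R$. For every $z$, the function $\varphi(\cdot,z)$ is absolutely continuous on $I$ and $\int_I\varphi'(u,z)^2\,du\le K$.

**Definition 3** (Effective degree). Set
$$\kappa:=\frac{2+\log(\tau^2/v)}{\log(1/p)},$$
with the convention $\kappa v=\kappa\sqrt v=0$ when $v=0$.

For fixed $x$, let $F_d(x)$ be the sum of the components of $f_{-1}(x)$ of degree $d$. Put $w_d:=\mathbb E\|F_d(X)\|^2$, so that $v=\sum_{d\ge1}w_d$.

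**Lemma 1.** We have $v\le p\tau^2$ and $(1-s/n)v\le\mathbb E\|f(X)-m(X)\|^2\le v$. Moreover,
$$\sum_{d\ge1}d\,w_d\le\kappa v,\qquad \Big(\sum_{d\ge1}d^2w_d\Big)^{1/2}\le\kappa\sqrt v .$$

The next lemma converts low degree into stability of the loss. Define
$$\beta^2:=n\,\mathbb E\big(\varphi(f_{-1}(X),Z)-\varphi(f(X),Z)\big)^2 .$$

**Lemma 2** (Small variance implies stability). Under Assumption 1, $\beta^2\le\Lambda^2\kappa v$. Under Assumption 2, $\beta^2\le\frac12K\kappa\sqrt v$.

Now let $\bar\ell(z):=\mathbb E\,\varphi(f_{-1}(x),z)$, which is a deterministic function, and put
$$T:=\frac1n\sum_{i=1}^n\big(\bar\ell(Z_i)-\mathbb E\,\bar\ell(Z)\big).$$
This is the error made by $n$ independent test points in estimating the mean of a fixed loss.

**Theorem 1** (Test-set equivalence). For every base learner and every $P$,
$$n\,\mathbb E\big(\hat L-L(f)-T\big)^2\le3\varepsilon^2,\qquad |\sigma_{\rm oob}-\sigma_{\rm test}|\le4\varepsilon,$$
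where $\varepsilon^2=\Lambda^2\kappa v$ under Assumption 1 and $\varepsilon^2=\frac12K\kappa\sqrt v$ under Assumption 2.

The step from stability to linearity is essentially that of [10], and we include a short proof. The new ingredient is Lemma 2.

Since $v\le\tau^2$, we always have $\kappa v\le2\tau^2/\log(1/p)$ and $\kappa\sqrt v\le2\tau/\log(1/p)$. So, for $p$ bounded away from one, the OOB error has the $n^{-1/2}$ rate of a test set for every bounded base learner and bounded loss satisfying either assumption. When $v$ is small, it has the same constant as well.

**Corollary 1.** Let $n\to\infty$, allowing $P$ and the base learner to depend on $n$. Suppose that:

- Assumption 1 or 2 holds with a fixed constant, and $|\varphi|$ and $\tau$ are uniformly bounded;
- $p$ is bounded away from one and $\sigma_{\rm test}$ is bounded away from zero;
- $\mathbb E\|f(X)-g_n(X)\|^2\to0$ for some deterministic functions $g_n$.

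Let $\hat\sigma^2$ be the empirical variance of the $n$ OOB losses. Then
$$\frac{\sigma_{\rm oob}}{\sigma_{\rm test}}\to1,\qquad \frac{\sqrt n\,(\hat L-L(f))}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1).$$

Hence the interval $\hat L\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n$, which treats the OOB losses as independent, has asymptotic coverage $1-\alpha$ for the risk of the fitted ensemble. The convergence hypothesis holds for every $L^2$-consistent forest. It needs no rate, and the limit need not be the Bayes predictor. By Lemma 1, it is automatic when $s/n\to0$.

### A. Sharpness of the remainder

**Proposition 1.** Fix $\rho\in(0,1)$ and an integer $d\ge1$. Let $s=\lfloor\rho n\rfloor$, and consider the absolute loss with labels $\pm1$. For all large $n$, there are a distribution and a $[-1,1]$-valued base learner with $T=0$ and
$$\sigma_{\rm oob}^2=(d+1)v,\qquad\sigma_{\rm test}^2\le v,\qquad\frac{\rho^{2d}}{3\sqrt d}\le v\le p^d .$$

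In these examples $d+1\ge c_\rho\log(1/v)$, so the order $v\log(1/v)$ in Theorem 1 cannot be improved. Taking $d=1$ shows that the convergence hypothesis of Corollary 1 cannot be dropped.

## IV. Characterization of the Admissible Losses

Assumption 2 turns out to be necessary. We write $\phi\in H^1_{\rm loc}$ if, on every compact interval, $\phi:\mathbb R\to\mathbb R$ is absolutely continuous with square-integrable derivative.

**Theorem 2** (Dichotomy). Let $\mathcal Y$ be finite, and let $\varphi:\mathbb R\times\mathcal Y\to\mathbb R$ be Borel and locally bounded. Fix $\rho\in(0,1)$ and let $s=\lfloor\rho n\rfloor$.

1. Suppose $\varphi(\cdot,y)\in H^1_{\rm loc}$ for every $y$, and let $I$ be a compact interval. Then $\sigma_{\rm oob}$ is bounded uniformly over large $n$, all distributions and all $I$-valued base learners. Along any such sequence with $v\to0$, we have $\sigma_{\rm oob}-\sigma_{\rm test}\to0$.
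2. Otherwise, there are a distribution, a compact interval $I$, a sequence of sample sizes tending to infinity and $I$-valued base learners for which $v\to0$ and $\sigma_{\rm test}$ is bounded, but $\sigma_{\rm oob}\to\infty$.

The squared, absolute, hinge, logistic and pinball losses fall under the first case. The loss $|u-y|^\alpha$ with $\alpha>0$ does so exactly when $\alpha>1/2$. The zero-one loss of a thresholded vote falls under the second case. In classification, Breiman's claim is thus a theorem for the Brier score and fails in the worst case for the misclassification rate.

## V. Future work & Limitations

The constant-one statement requires the variance of the ensemble to vanish. We do not verify this for any particular tree construction, and without it Theorem 1 gives only an additive bound on $|\sigma_{\rm oob}-\sigma_{\rm test}|$. Theorem 2 concerns real predictions. For vector predictions we prove that Lipschitz continuity is sufficient, but we do not identify the exact class. Finally, we do not know whether the logarithm in the tail bound of Theorem 3(b) is needed.

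## APPENDIX I - Exponential tails via convex ordering

In this appendix and the next we impose the following normalization, which covers predictions in $[0,1]$.

**Assumption 3.** All trees take values in a closed convex set $\mathcal K$ contained in a ball of radius $1/2$.

We call the loss *$H$-smooth* if each $\varphi(\cdot,z)$ is differentiable with a gradient that is $H$-Lipschitz on $\mathcal K$.

Let $N:=n-s$. For $0\le k<N$, let $\ell_k(A;z)$ be any bounded function that is symmetric in a tuple $A$ of $s+k$ points. Put $D_0:=0$ and
$$D_k(A;z):=\ell_k(A;z)-\frac1{s+k}\sum_{i}\ell_{k-1}(A^{-i};z),\qquad V_k:=\frac{\ell_k+kD_k}{N}.$$
Writing $S_j=(Z_1,\dots,Z_j)$, define the sum of martingale differences
$$M(S):=\sum_{k=0}^{N-1}\big[V_k(S_{s+k};Z_{s+k+1})-\mathbb E_ZV_k(S_{s+k};Z)\big].$$

**Lemma 3** (Orbit representation). The leave-one-out deviation
$$\Xi:=\frac1n\sum_{i=1}^n\big[\ell_{N-1}(S^{-i};Z_i)-\mathbb E_Z\,\ell_{N-1}(S^{-i};Z)\big]$$
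equals the average of $M$ over all $n!$ reorderings of $S$. Consequently $\mathbb E\,\nu(\Xi)\le\mathbb E\,\nu(M)$ for every convex $\nu:\mathbb R\to\mathbb R$.

The second assertion is Jensen's inequality along orbits. Hoeffding used it for $U$-statistics [19], it is applied to leave-$p$-out estimates in [20], and [21] states it for averages over compact groups. The martingale $M$ is the progressive validation error of [22], corrected by the terms $kD_k$.

**Theorem 3.** In (a) and (b), let Assumption 3 hold, let the loss take values in $[0,1]$, and let $t>0$.

(a) If the loss is $H$-smooth, then
$$\mathbb P\Big(|\hat L-L(f)|>t+\frac H{8N}\Big)\le2\exp\left(-\frac{2Nt^2}{\big(1+H\sqrt{s/(8N)}\big)^2}\right).$$

(b) If $\mathcal K=[0,1]$ and the loss is $\Lambda$-Lipschitz, then
$$\mathbb P\Big(|\hat L-L(f)|>t+\frac{2\Lambda}{\sqrt N}\Big)\le2\exp\left(-\frac{2Nt^2}{\big(1+\Lambda\sqrt{\log(eN)}\big)^2}\right).$$

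(c) Conversely, consider the setting of Theorem 2. Suppose that for each compact $I$ there are $C,c>0$ such that $\mathbb P(|\hat L-L(f)|>t)\le Ce^{-cnt^2}$ for all $t>0$, all large $n$, all distributions and all $I$-valued base learners. Then, locally uniformly in $u$,
$$|\varphi(u,y)-\varphi(u-\delta,y)|=O\big(\delta\sqrt{\log(1/\delta)}\big)\qquad(\delta\downarrow0).$$

Part (a) is a finite-sample confidence interval for the risk of an arbitrary bagged predictor. When $s/n\to0$, its exponent is $(2-o(1))nt^2$, which matches Hoeffding's inequality for a test set of size $n$. Part (c) shows that tails demand more of the loss than mean squares do. For example, $|u-y|^{3/4}$ satisfies the first case of Theorem 2 but admits no uniform sub-Gaussian bound.

## APPENDIX II - Bootstrap bags & finite ensembles

Suppose now that a bag consists of $n$ indices drawn with replacement. Let $f$ be the expected tree given $S$, and let $f_{-i}$ be the expected tree given also that the bag omits $i$. Let $R$ be the number of distinct indices in the bag, and let $f^{(r)}$ be the expected tree given $S$ and $R=r$. With $m(x)=\mathbb Ef(x)$, define
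$$v_*:=\mathbb E\|f^{(R)}(X)-m(X)\|^2 .$$

**Proposition 2.** Let Assumption 3 hold. There are absolute constants $C,c>0$ such that, for all large $n$, some bagged predictor $g$ in the sense of Definition 1, with $s=\lfloor3n/4\rfloor$, has variance at most $Cv_*$ and satisfies
$$\|g_{-i}(x)-f_{-i}(x)\|\le Ce^{-cn},\qquad\|g(x)-f(x)\|\le\frac C{\sqrt n},\qquad\|g(X)-f(X)\|_2\le C\sqrt{\frac{v_*}n}+Ce^{-cn}.$$
The first two bounds hold for all $S$, $i$ and $x$.

For Lipschitz losses, Theorem 1 applied to $g$ therefore gives
$$|\sigma_{\rm oob}-\sigma_{\rm test}|\le C\Lambda\big(\sqrt{v_*\log(e/v_*)}+e^{-cn}\big)$$
for the bootstrap. Corollary 1 holds when $v_*\to0$. Theorem 3(a) and (b) hold with $s=\lfloor 3n/4\rfloor$ and an additional offset $C\Lambda/\sqrt n$. The variable $R$ enters $v_*$ because omitting a point changes the law of $R$ slightly, and a base learner could detect this by counting duplicates.

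Finally, consider $B$ independently drawn trees under either scheme, with $p$ bounded away from one in the case of subsampling. Let $f^B$ be their average and $\hat L^B$ their OOB error. A point that lies in every bag receives an arbitrary prediction in $\mathcal K$. Put $\Delta:=\hat L-L(f)$ and $\Delta^B:=\hat L^B-L(f^B)$.

**Proposition 3.** Under Assumptions 1 and 3, $\|\Delta^B-\Delta\|_2\le C/\sqrt B$. If the loss is also $H$-smooth with gradient bounded by $\Lambda$, then
$$\|\Delta^B-\Delta\|_2\le C\Big(\frac1B+\frac1{\sqrt{nB}}\Big).$$
The constants depend only on $\Lambda$, $H$ and the bound on $p$.

The equivalence with a test set thus survives when $B\gg n$ for Lipschitz losses, and when $B\gg\sqrt n$ for smooth losses. Both conditions are sharp when bags contain a fixed fraction of the data. To see this, let every tree output an independent fair coin in $\{0,1\}$, and use the loss $|u-\frac12|^\alpha$ with $\alpha\in\{1,2\}$. Then $\Delta=0$. An OOB prediction averages only a fixed fraction of the $B$ coins, so $\mathbb E\Delta^B$ is of order $B^{-\alpha/2}$.

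## APPENDIX III - Proofs

*Proof of Lemma 1.* For fixed $x$, symmetry gives
$$h(Z_1,\dots,Z_s;x)-m(x)=\sum_{\emptyset\ne J\subseteq[s]}h_{|J|}(Z_J;x).$$
Put $\tau_d^2:=\binom sd\mathbb E\|h_d(Z_{[d]};X)\|^2$, so that $\sum_d\tau_d^2=\tau^2$. A random bag drawn from $j$ points contains a given $d$-set with probability $(s)_d/(j)_d$. Hence
$$f_{(Z_1,\dots,Z_j)}(x)-m(x)=\sum_{d=1}^s\frac{(s)_d}{(j)_d}\sum_{J\subseteq[j],\,|J|=d}h_d(Z_J;x).\tag{3}$$
At $x=X$, the part of degree $d$ has mean square $\tau_d^2(s)_d/(j)_d$. For $j=n-1$ this gives $w_d\le p^d\tau_d^2$, and so $v\le p\tau^2$. For $j=n$ the mean square is $(1-d/n)w_d$. Since $d\le s$, the two-sided bound follows.

Assume $v>0$, and let $D$ be a random integer with $\mathbb P(D=d)=w_d/v$. Then $\mathbb E\,p^{-D}\le\tau^2/v$. Put $d_0:=\log(\tau^2/v)/\log(1/p)$. Markov's inequality gives $\mathbb P(D>d_0+t)\le p^t$ for $t\ge0$, so $\mathbb E(D-d_0)_+^2\le2/\log^2(1/p)$. Therefore
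$$\mathbb ED\le\|D\|_2\le d_0+\frac{\sqrt2}{\log(1/p)}\le\kappa,$$
which proves the remaining two inequalities. ∎

*Proof of Lemma 2.* All predictors are evaluated at $X$. Since $(n-1)_d/(n)_d=1-d/n$, formula (3) gives
$$f_{-1}-\mathbb E_1f=\frac1nG,\qquad G:=\sum_{d\ge1}d\,F_d .\tag{4}$$

Let $\psi(u,z)$ be either bounded or equal to $u$. By exchangeability, $\mathbb E\langle f_{-i}-f,\psi(f,Z)\rangle$ does not depend on $i$. By (1), its average over $i$ is zero, so each term is zero. Also, $\psi(f_{-1},Z)$ does not depend on $Z_1$. Together with (4), these facts give the integration by parts formula
$$n\,\mathbb E\big\langle f_{-1}-f,\ \psi(f_{-1},Z)-\psi(f,Z)\big\rangle=\mathbb E\big\langle G,\psi(f_{-1},Z)\big\rangle .\tag{5}$$

Taking $\psi(u,z)=u$ and using orthogonality, we obtain
$$n\,\mathbb E\|f_{-1}-f\|^2=\sum_dd\,w_d\le\kappa v .\tag{6}$$
This proves the claim under Assumption 1.

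Under Assumption 2, take $\psi(u,z):=\int_{\min I}^u\varphi'(r,z)^2\,dr-K/2$, so that $|\psi|\le K/2$. As in the proof of the Stroock–Varopoulos inequality, Cauchy–Schwarz gives
$$\big(\varphi(u,z)-\varphi(u',z)\big)^2\le(u-u')\big(\psi(u,z)-\psi(u',z)\big).$$
By (5) and Lemma 1,
$$\beta^2\le\mathbb E\big[G\,\psi(f_{-1},Z)\big]\le\frac K2\|G\|_2=\frac K2\Big(\sum_dd^2w_d\Big)^{1/2}\le\frac K2\kappa\sqrt v .\qquad∎$$

*Proof of Theorem 1.* Put $a_i:=\varphi(f_{-i}(X),Z)$, $a:=\varphi(f(X),Z)$ and $\bar a:=\frac1n\sum_ia_i$. Then $\beta^2=\mathbb E\sum_i(a_i-a)^2=\beta_0^2+\beta_1^2$, where
$$\beta_0^2:=\mathbb E\sum_i(a_i-\bar a)^2=\frac{n-1}2\,\mathbb E(a_1-a_2)^2,\qquad\beta_1^2:=n\,\mathbb E(\bar a-a)^2 .$$

Let $u_i:=\varphi(f_{-i}(X_i),Z_i)$ have Hoeffding components $u_{i,J}$. For $j\ne i$, the variable $u_i$ and its version with $Z_j$ resampled have the same joint law as $(a_1,a_2)$. Summing (2) over $j\ne i$ gives
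$$\sum_J|J\setminus\{i\}|\,\|u_{i,J}\|_2^2=\beta_0^2 .\tag{7}$$

The components with $i\notin J$ sum to $L(f_{-i})$, and $u_{i,\{i\}}=\bar\ell(Z_i)-\mathbb E\bar\ell(Z)$. Hence
$$\hat L-L(f)-T=\frac1n\sum_{|J|\ge2}\sum_{i\in J}u_{i,J}+\mathbb E_Z(\bar a-a).$$
The last term has $L^2$ norm at most $\beta_1/\sqrt n$. For the first term, orthogonality, Cauchy–Schwarz, the bound $|J|\le2(|J|-1)$ and (7) give
$$\Big\|\sum_{|J|\ge2}\sum_{i\in J}u_{i,J}\Big\|_2^2\le\sum_{|J|\ge2}|J|\sum_{i\in J}\|u_{i,J}\|_2^2\le2n\beta_0^2 .$$
Thus $\sqrt n\,\|\hat L-L(f)-T\|_2\le\sqrt2\beta_0+\beta_1\le\sqrt3\beta$. Lemma 2 gives $\beta\le\varepsilon$, which proves the first assertion.

Let $\sigma^2:=\mathrm{Var}\,\bar\ell(Z)=n\mathbb ET^2$. We have just shown that $|\sigma_{\rm oob}-\sigma|\le\sqrt3\beta$. By (7),
$$\|a_1-\bar\ell(Z)\|_2^2=\|u_i-\bar\ell(Z_i)\|_2^2=\sum_{J\not\subseteq\{i\}}\|u_{i,J}\|_2^2\le\beta^2 .\tag{8}$$
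Centering in $Z$ is an orthogonal projection, so
$$|\sigma_{\rm test}-\sigma|\le\|a-\bar\ell(Z)\|_2\le\beta/\sqrt n+\beta\le2\beta .$$
Since $2+\sqrt3<4$, the second assertion follows. ∎

*Proof of Corollary 1.* The mean minimizes squared error, so $\mathbb E\|f(X)-m(X)\|^2\to0$. Lemma 1 gives $v\to0$, and hence $\varepsilon\to0$. By Theorem 1 and its proof, $\sigma_{\rm oob}/\sigma_{\rm test}\to1$ and $\sigma$ is eventually bounded away from zero. The summands of $T$ are i.i.d. and uniformly bounded, so $\sqrt nT/\sigma\to\mathcal N(0,1)$ by Lyapunov's theorem.

Let $\tilde\sigma^2$ be the empirical variance of the $\bar\ell(Z_i)$. Chebyshev's inequality gives $\tilde\sigma-\sigma\to0$ in probability. Moreover, $|\hat\sigma-\tilde\sigma|^2\le\frac1n\sum_i(u_i-\bar\ell(Z_i))^2$, whose mean tends to zero by (8). Theorem 1 and Slutsky's lemma complete the proof. ∎

*Proof of Proposition 1.* Let $X$ be uniform on $\lfloor n/d\rfloor$ cells, and let $Y$ be an independent fair sign. If exactly $d$ points of the bag lie in cell $x$, the tree predicts the product of their labels at $x$. Otherwise it predicts zero.

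For $u\in[-1,1]$ we have $|u-y|=1-yu$. Thus $m=0$, $\bar\ell\equiv1$, $T=0$ and $L(f)=1$. Lemma 1 gives $\sigma_{\rm test}^2=\mathbb Ef(X)^2\le v$.

Condition on the covariates. If the cell of $X_i$ holds $k+1$ sample points, then
$$Y_if_{-i}(X_i)=q_k\sum_J\prod_{j\in J}Y_j .$$
Here $J$ ranges over the $(d+1)$-subsets of that cell containing $i$. The coefficient $q_k$ is the probability that a random $s$-subset of $n-1$ points meets a given $k$-set in a prescribed $d$-subset. The monomials are orthonormal. Each occurs for exactly $d+1$ indices $i$, always with the same coefficient. Therefore
$$\mathbb E\Big(\sum_iY_if_{-i}(X_i)\Big)^2=(d+1)\sum_i\mathbb Ef_{-i}(X_i)^2=(d+1)nv,$$
which says that $\sigma_{\rm oob}^2=(d+1)v$.

The conditional mean of the tree given fewer than $d$ points is zero. So it has no components of degree below $d$, and $v\le p^d\tau^2\le p^d$. Keeping only the case $k=d$ gives
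$$v\ge\mathbb P\big(\mathrm{Bin}(n-1,1/\lfloor n/d\rfloor)=d\big)\Big(\frac{(s)_d}{(n-1)_d}\Big)^2\longrightarrow\frac{e^{-d}d^d}{d!}\rho^{2d}\ge\frac{\rho^{2d}}{e\sqrt d}.\qquad∎$$

*Proof of Theorem 2.* In the first case, Assumption 2 holds on $I$, and $\tau$ and $\sigma_{\rm test}$ are bounded. The conclusions follow from Theorem 1.

For the second case, choose $y$ with $\phi:=\varphi(\cdot,y)\notin H^1_{\rm loc}$. Choose $b>0$ such that $\phi$ is not absolutely continuous with square-integrable derivative on $(-b,b)$.

**Step 1: the base learners.** Let $Y\equiv y$, and let $X$ be a fair bit. Put $r:=\lfloor s/2\rfloor+1$. For $|\theta|\le b+1$ and $0\le a\le1$, the tree predicts $0$ at $x=0$. At $x=1$ it predicts
$$\theta+a\,\mathbf 1\{\text{the bag contains at least }r\text{ ones}\}.$$
All predictions lie in $I=[-b-1,b+2]$. Hence $\sigma_{\rm test}$ is uniformly bounded, and $v\le a^2$.

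Let $Q:=\sum_iX_i$. Write $f(1)=\theta+a\Phi(Q)$, and $f_{-i}(1)=\theta+a\Phi^-(Q)$ when $X_i=1$. Both $\Phi$ and $\Phi^-$ take values in $[0,1]$, and we set $\Phi^-(0)=0$. Direct substitution gives
$$\hat L-L(f)=\tfrac12\big[\phi(\theta+a\Phi^-)-\phi(\theta+a\Phi)\big]+\big(\tfrac Qn-\tfrac12\big)\big[\phi(\theta+a\Phi^-)-\phi(0)\big].\tag{9}$$
The second term has mean square $O(1/n)$, uniformly in $\theta$ and $a$.

**Step 2: the shift $\eta(Q):=\Phi(Q)-\Phi^-(Q)$.** Fix $S$ and an index $i$ with $X_i=1$. Draw a bag from $S$, and let $W$ be its number of ones. If the bag contains $i$, exchange $i$ for a uniformly chosen point outside the bag. The result is a uniform bag from $S^{-i}$. The indicator changes exactly when $W=r$, the bag contains $i$, and the new point is a zero. For $|Q-n/2|\le\sqrt n$ and large $n$, we therefore have
$$\eta(Q)=\mathbb P(W=r\mid Q)\cdot\frac rQ\cdot\frac{n-Q-s+r}{n-s}.$$
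The last two factors tend to $\rho$ and $1/2$, uniformly in this window. The first factor equals
$$\frac{\mathbb P(\mathrm{Bin}(Q,\rho)=r)\;\mathbb P(\mathrm{Bin}(n-Q,\rho)=s-r)}{\mathbb P(\mathrm{Bin}(n,\rho)=s)}.$$
Each binomial variable is evaluated within $O(\sqrt n)$ of its mean. The local de Moivre–Laplace theorem gives constants $c_1,c_2>0$, depending only on $\rho$, such that
$$c_1/\sqrt n\le\eta(Q)\le c_2/\sqrt n\qquad\text{when }|Q-n/2|\le\sqrt n .\tag{10}$$
By Chebyshev's inequality, this window has probability at least $3/4$.

**Step 3: bounded error forces regularity.** Suppose that, for some $a_0\in(0,1]$, $\sigma_{\rm oob}$ is bounded over all large $n$, all $|\theta|\le b+1$ and all $a\le a_0$. By (9), for the same parameters,
$$\mathbb E\big[\phi(\theta+a\Phi(Q))-\phi(\theta+a\Phi^-(Q))\big]^2\le C/n .\tag{11}$$

Take $a=a_0$ and integrate (11) over $\theta$. Some value $Q_n$ in the window then has integral $O(1/n)$. Put $\delta_n:=a_0\eta(Q_n)$ and substitute $u=\theta+a_0\Phi^-(Q_n)$. By (10), $\delta_n\to0$ and
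$$\int_{-b}^b\Big(\frac{\phi(u+\delta_n)-\phi(u)}{\delta_n}\Big)^2du=O(1).$$
These difference quotients converge to $\phi'$ in the sense of distributions. Since they are bounded in $L^2(-b,b)$, we get $\phi'\in L^2(-b,b)$. Hence $\phi$ agrees almost everywhere on $(-b,b)$ with an absolutely continuous function $\tilde\phi$ whose derivative is square-integrable.

We next show that the two functions agree everywhere. Let $Q_0:=\lfloor n/2\rfloor$, which has probability at least $c/\sqrt n$. For $u\in(-b,b)$, take $\theta=u-a\Phi(Q_0)$ in (11) and keep only the event $Q=Q_0$. This gives
$$|\phi(u)-\phi(u-a\eta(Q_0))|^2=O(n^{-1/2})\qquad\text{uniformly in }a\le a_0 .$$
For each large $n$, choose $a$ so that $\phi=\tilde\phi$ at $u-a\eta(Q_0)$; almost every $a$ has this property. Letting $n\to\infty$ gives $\phi(u)=\tilde\phi(u)$. This contradicts the choice of $b$.

**Step 4: conclusion.** No $a_0$ as in Step 3 exists. So for every integer $j\ge1$ there are $n_j\ge j$, $a_j\le1/j$ and $\theta_j$ for which $\sigma_{\rm oob}\ge j$. Along this sequence, $v\le j^{-2}$. ∎

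*Proof of Lemma 3.* Let $\chi(A;z)$ be symmetric in a tuple $A$ of size $j<n$. Define $U[\chi]$ as the average of $\chi(Z_J;Z_i)-\mathbb E_Z\chi(Z_J;Z)$ over all pairs $(J,i)$ with $|J|=j$ and $i\notin J$.

Deleting a uniform element of $J$ from a uniform pair gives a uniform pair with $|J|=j-1$. Hence $U[D_k]=U[\ell_k]-U[\ell_{k-1}]$ for $k\ge1$. Averaging the $k$-th term of $M$ over reorderings gives $U[V_k]$. The average of $M$ is therefore
$$\frac1N U[\ell_0]+\frac1N\sum_{k=1}^{N-1}\big((k+1)U[\ell_k]-kU[\ell_{k-1}]\big)=U[\ell_{N-1}]=\Xi .$$
Every reordering of $S$ has the law of $S$, so Jensen's inequality gives the convex ordering. ∎

*Proof of Theorem 3.* We first recall the pointwise stability bound of [12]: for every tuple $A$ of size $j>s$ and every $x$,
$$\frac1j\sum_i\|f_{A^{-i}}(x)-f_A(x)\|^2\le\frac s{4(j-1)(j-s)} .\tag{12}$$
To verify it, draw a random bag from $A$. Let $\xi_i$ indicate that the bag omits $i$, and put $q=(j-s)/j$. Then $f_{A^{-i}}-f_A=\mathrm{Cov}(h,\xi_i)/q$. The covariance matrix of $\xi$ has operator norm $q(1-q)j/(j-1)$. Applying Cauchy–Schwarz to each coordinate of $h$ gives
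$$\sum_i\|\mathrm{Cov}(h,\xi_i)\|^2\le q(1-q)\frac j{j-1}\,\mathbb E\|h-\mathbb Eh\|^2 .$$
The last expectation is at most $1/4$ by Assumption 3, and (12) follows.

Next, suppose each $V_k$ takes values in an interval of length $c_k$. Hoeffding's lemma, applied conditionally to each term of $M$, gives $\mathbb Ee^{\lambda M}\le\exp(\lambda^2\sum_kc_k^2/8)$. By Lemma 3 the same bound holds for $\Xi$, so
$$\mathbb P(|\Xi|>t)\le2\exp\Big(-2t^2\Big/\sum_kc_k^2\Big).\tag{13}$$

(a) Take $\ell_k(A;z)=\varphi(f_A(x),z)$ and expand around $f_A(x)$. The linear term in $D_k$ vanishes by (1). By (12), for $k\ge1$,
$$k|D_k|\le\frac H8\cdot\frac s{s+k-1}.$$
We may take $c_0=1/N$ and $c_k=\frac1N\big(1+\frac H4\cdot\frac s{s+k-1}\big)$. Since $\sum_{k\ge1}s^2/(s+k-1)^2\le2s$, Minkowski's inequality gives
$$\Big(\sum_kc_k^2\Big)^{1/2}\le N^{-1/2}\big(1+H\sqrt{s/(8N)}\big).$$
Here $\Xi=\hat L-\frac1n\sum_iL(f_{-i})$. The same expansion with $j=n$ gives $|\frac1n\sum_iL(f_{-i})-L(f)|\le H/(8N)$. Now apply (13).

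(b) Extend $\varphi(\cdot,z)$ to $\mathbb R$ by its endpoint values, and let $\varphi^\delta(u,z)$ be its average over $[u-\delta,u+\delta]$. Then $\varphi^\delta$ is $[0,1]$-valued and $(\Lambda/\delta)$-smooth. Also $|\varphi^\delta-\varphi^{\delta'}|\le\Lambda|\delta-\delta'|/2$, where $\varphi^0=\varphi$.

Take $\delta_k:=\sqrt{(N-k)/N}$ and $\ell_k(A;z):=\varphi^{\delta_k}(f_A(x),z)$. Since $\delta_{k-1}-\delta_k\le1/(2N\delta_k)$, equations (1) and (12) give
$$k|D_k|\le\frac\Lambda{8\delta_k}+\frac{k\Lambda}{4N\delta_k}\le\frac\Lambda{2\delta_k}.$$
So we may take $c_k=(1+\Lambda/\delta_k)/N$. As $\sum_k\delta_k^{-2}\le N\log(eN)$,
$$\Big(\sum_kc_k^2\Big)^{1/2}\le N^{-1/2}\big(1+\Lambda\sqrt{\log(eN)}\big).$$
Replacing $\varphi^{\delta_{N-1}}$ by $\varphi$ changes $\Xi$ by at most $\Lambda/\sqrt N$. By (12), $|\frac1n\sum_iL(f_{-i})-L(f)|\le\Lambda/(2\sqrt N)$. Now apply (13).

(c) Use the base learners from the proof of Theorem 2, with arbitrary $y$ and $b$, and with $\theta=u-a\Phi(Q_0)$. On the event $Q=Q_0$, the second term of (9) is $O(1/n)$. This event has probability at least $c/\sqrt n$, so the assumed tail bound forces
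$$|\phi(u)-\phi(u-a\eta(Q_0))|\le C'\sqrt{(\log n)/n}\qquad(|u|<b,\ 0\le a\le1).$$
For small $\delta$, take $n=\lfloor c_1^2/\delta^2\rfloor$ and $a=\delta/\eta(Q_0)$. By (10) we have $a\le1$, and the claim follows. ∎

*Proof of Proposition 2.* Given $R=r$, the support of the bag is a uniform $r$-subset, and the bag is a uniform surjection onto it. Thus $f^{(r)}$ is a bagged predictor in the sense of Definition 1 with bag size $r$. Write $f^{(r)}_A$ for its version on a tuple $A$.

Let $\pi_r:=\mathbb P(R=r)$ and $\mu:=\mathbb E(n-R)=n(1-1/n)^n\ge n/4$. Conditioning on the omission of $i$ gives
$$f_{-i}=\sum_{r<n}\pi'_r\,f^{(r)}_{S^{-i}},\qquad\pi'_r:=\pi_r\frac{n-r}\mu\le4\pi_r .$$

Changing one draw changes $R$ by at most one, and $\mathbb ER\le0.7n$ for $n\ge4$. The bounded differences inequalities give $\mathrm{Var}\,R\le n/4$ and $\mathbb P(R>s)\le Ce^{-cn}$. Let $\pi''$ be $\pi'$ conditioned on $r\le s$, and put $g_A:=\sum_r\pi''_rf^{(r)}_A$ for $|A|\ge s$. By (1), $g_A$ is the average of its values on the $s$-subsets of $A$. So it is a bagged predictor with bag size $s$.

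The laws $\pi'$ and $\pi''$ are within $Ce^{-cn}$ in total variation, which proves the bound on $g_{-i}-f_{-i}$. Next, taking expectations over $R$ alone,
$$\Big\|\sum_r\pi'_rf^{(r)}(x)-f(x)\Big\|=\frac{\|\mathrm{Cov}(R,f^{(R)}(x))\|}\mu\le\frac2{\sqrt n}\big(\mathbb E_R\|f^{(R)}(x)-f(x)\|^2\big)^{1/2}.$$
The last expectation is at most $1/4$, and its mean over $S$ and $X$ is at most $v_*$. This proves both bounds on $g-f$.

Finally, $\pi''\le5\pi$ for large $n$, so $\mathbb E\|g(X)-m(X)\|^2\le5v_*$ by Jensen's inequality. Lemma 1 then bounds the variance parameter $v$ of $g$ by $20v_*$. ∎

*Proof of Proposition 3.* Let $t_b$ and $I_b$ be the $b$-th tree and its bag. Let $q:=\mathbb P(i\notin I_b)$, which is bounded away from zero, and let $B_i$ count the bags that omit $i$. Let $\epsilon_i$ be the finite-ensemble OOB prediction at $X_i$ minus $f_{-i}(X_i)$. Put
$$e_i:=\frac1{qB}\sum_b\mathbf 1\{i\notin I_b\}\big(t_b(X_i)-f_{-i}(X_i)\big).$$
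Then $\epsilon_i=e_i+(1-B_i/(qB))\,\epsilon_i$, including when $B_i=0$.

Given $S$, both $e_i$ and $1-B_i/(qB)$ are averages of $B$ bounded, centered, independent terms. Their $L^4$ norms are therefore at most $C/\sqrt B$. Since $\|\epsilon_i\|\le1$, we get $\|\epsilon_i\|_4\le C/\sqrt B$, and then $\|\epsilon_i-e_i\|_2\le C/B$. Likewise $\|f^B(X)-f(X)\|_4\le C/\sqrt B$. This proves the Lipschitz case.

For smooth losses, put $\chi_b(u,z):=\langle\nabla\varphi(u,z),\,t_b(x)-u\rangle$. It is bounded by $\Lambda$ and is $(\Lambda+H)$-Lipschitz in $u$. By Taylor's formula, $\Delta^B-\Delta$ is within $C/B$ in $L^2$ of $\frac1B\sum_b\zeta_b$, where
$$\zeta_b:=\frac1{qn}\sum_{i\notin I_b}\chi_b(f_{-i}(X_i),Z_i)-\mathbb E_Z\,\chi_b(f(X),Z).$$
Given $S$, the $\zeta_b$ are independent and centered. It therefore suffices to show $\mathbb E\zeta_b^2\le C/n$.

By (6) and Proposition 2, $\|f_{-i}(X)-f(X)\|_2\le C/\sqrt n$ in both schemes. Fix the bag and seed of tree $b$. For $i\notin I_b$, put
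$$r_i:=\chi_b(f_{-i}(X_i),Z_i)-\mathbb E_Z\,\chi_b(f_{-i}(X),Z).$$
The tree does not depend on $Z_i$, so $\mathbb E_ir_i=0$. For distinct $i,j\notin I_b$, it follows that
$$\mathbb E\,r_ir_j=\mathbb E\,(r_i-\mathbb E_jr_i)(r_j-\mathbb E_ir_j).$$
Resampling $Z_j$ also leaves the tree unchanged. Hence
$$\|r_i-\mathbb E_jr_i\|_2^2\le\tfrac12(\Lambda+H)^2\,\|f_{-1}(X)-f_{-2}(X)\|_2^2\le C/n .$$
Since the $r_i$ are bounded, we obtain $\|\frac1{qn}\sum_{i\notin I_b}r_i\|_2\le C/\sqrt n$.

Replacing $f_{-i}$ by $f$ inside the integrals over $Z$ costs at most $C/\sqrt n$ in $L^2$. The number of omitted indices has mean $qn$ and variance at most $n/4$, so replacing it by $qn$ costs at most $C/\sqrt n$ as well. Thus $\|\zeta_b\|_2\le C/\sqrt n$. ∎
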